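# On Learning Algorithms for Games One Entry Away from Zero-Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close to zero-sum can a game be and still defeat multiplicative weights? The cumulative distributions of this algorithm approach equilibrium in every zero-sum game, while Daskalakis, Frongillo, Papadimitriou, Pierrakos and Valiant showed that they can diverge in Shapley's game. We show that changing a *single payoff* of a zero-sum game makes convergence undecidable. We construct a fixed game of this kind, with a unique Nash equilibrium, in which the learning dynamics simulate a universal machine. From initial weights that encode an input, the mass that the cumulative distributions place on the equilibrium tends to 1 if the machine halts, and to 0 if it does not. This holds when the players observe expected payoffs. It holds with probability arbitrarily close to 1 when they observe sampled payoffs, and under bandit feedback with vanishing exploration. In the first two settings the players may instead start from uniform weights, with the input written into the payoffs.

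## 1 Introduction

A convergence theorem and a counterexample lie on two sides of a boundary, and once we have both it is natural to look for the boundary itself. For learning in games, the convergence theorem concerns zero-sum games. There, time-averaged play approaches equilibrium under fictitious play [14] and under multiplicative weights [7]. The counterexample is Shapley's $3\times3$ game [15], in which Daskalakis, Frongillo, Papadimitriou, Pierrakos and Valiant [6] proved non-convergence of multiplicative weights by a potential function argument. Their larger aim was an unconditional lower bound for a broad class of algorithms, and they asked whether more complicated games would allow more general proofs. Their work also prompts two questions about the boundary. How close to zero-sum can a counterexample be? And can their analysis grow into a criterion for convergence, at least for games near zero-sum?

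Our main result answers both questions. We construct a game $(R,C)$ in which $R+C$ has exactly one nonzero entry. The game has a unique Nash equilibrium, which is pure and strict. Nevertheless it is undecidable, given the initial weights, whether the cumulative distributions of multiplicative weights converge to it. When they do converge, no computable function of the initial weights bounds the time this takes. Thus an effective criterion, which is trivial when $R+C=0$, ceases to exist at the first nonzero entry. The difficulty belongs to learning alone, since an equilibrium can be computed in polynomial time whenever $R+C$ has rank one [1].

The proof uses one property of the algorithm: it rarely plays a strategy whose cumulative payoff is far behind the best. It therefore applies to fictitious play too, and to the three feedback settings of [6]. In the two randomized settings the conclusion holds with probability $1-\delta$, and in the multi-armed setting we use an exploration term, which [6] omits. Our statements concern particular starting points. This is unavoidable here, because a strict equilibrium attracts all nearby weights.

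Learning dynamics are already known to compute in unrestricted games. Andrade, Frongillo and Piliouras [3] proved that the continuous-time replicator dynamics are Turing complete. Closest to our work, Hirota [9] gives a fixed rational game with a strict equilibrium whose basin probability is noncomputable, including for discrete multiplicative weights with expected payoffs. As far as we know, neither work restricts $R+C$ or allows sampled feedback. For potential games, exponential lower bounds on the convergence time appear in [2]. Viossat [16] showed that the replicator and best-reply dynamics can eliminate all the strategies of a unique equilibrium.

The restriction on $R+C$ is the main obstacle. In a general game one designs the two players' incentives separately. In a zero-sum game, whatever one player does to the other comes with an equal and opposite reaction, and continuous-time fictitious play has a Hamiltonian structure (see [13]). We work within that structure. The exceptional entry only drives a clock, a cycle whose period grows geometrically as in Shapley's game. All the computing is done by zero-sum strategies that are played briefly at the clock's switching times. They apply piecewise linear symplectic maps to a few registers, which we keep much larger than the noise and much smaller than the period.

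## 2 The Model

We first describe the feedback that the players receive, then the algorithms, and finally the game.

### 2.1 Learning Environments

The three environments are those of [6]. In each round $t\ge1$, each player holds a private distribution over strategies. In the *distribution payoff setting*, a player sees the expected payoff of each of its strategies against the opponent's distribution. In the *stochastic setting*, the players draw strategies independently, and each sees the payoffs of all its strategies against the opponent's draw. In the *multi-armed setting*, each sees only the payoff it receives.

Let $x_t,y_t$ be the private distributions in the first setting, and the point masses on the draws in the other two. Given *initial scores* $U(0),V(0)$, the *scores* of the rows and columns at time $t$ are
$$U(t)=U(0)+\sum_{s\le t}Ry_s,\qquad V(t)=V(0)+\sum_{s\le t}C^Tx_s .$$
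We call such a sequence a *play*. A *leader* is a strategy of highest score. A strategy *trails* by the difference between the highest score and its own.

Write $\bar x_t=\frac1t\sum_{s\le t}x_s$, and define $\bar y_t$ likewise. The *cumulative distributions* are the time averages of the private distributions. They equal $\bar x_t,\bar y_t$ in the first setting. In the other two they differ from $\bar x_t,\bar y_t$ by $o(1)$ almost surely, by Azuma's inequality and the Borel–Cantelli lemma.

### 2.2 Learning Algorithms

Under *multiplicative weights* with parameters $\epsilon_R,\epsilon_C>0$, the private distributions in round $t$ are proportional to $(1+\epsilon_R)^{U_i(t-1)}$ and $(1+\epsilon_C)^{V_j(t-1)}$. The initial scores thus specify the initial weights. We analyze a wider class, a quantitative form of the mean-based algorithms of [5].

**Definition 1.** *Let $K\ge1$ and $0<\theta<1$. A strategy is* stray *in round $t$ if it trails by more than $Kt^\theta$ at time $t-1$. A play is* $(K,\theta)$-greedy *if, for every $t$, each player puts total mass at most $Kt^\theta$ on stray strategies in rounds $1,\dots,t$.*

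Fictitious play is greedy under any tie-breaking rule. The following is immediate from the definition.

**Observation 1.** *Suppose Definition 1 holds when stray strategies are determined by some other scores. Suppose these agree with the true scores at each time $t-1$ to within $bt^\theta$, up to a shift common to all strategies of a player. Then the play is $(K+2b,\theta)$-greedy.*

On long time scales, greedy plays follow continuous-time fictitious play. For the replicator dynamics this connection is developed in [10].

**Definition 2.** *An* ideal path *consists of nondecreasing vector functions $X,Y$ with $X(0)=Y(0)=0$ and $\sum_iX_i(\tau)=\sum_jY_j(\tau)=\tau$, together with scores $U(0)+RY(\tau)$ and $V(0)+C^TX(\tau)$. Each $X_i$ and $Y_j$ must be constant on every interval where that strategy is not a leader.*

**Observation 2.** *Consider a sequence of plays of one game, with lengths and initial scores $O(D_k)$, where $D_k\to\infty$. Suppose each player puts mass $o(D_k)$ on strategies that trail by more than some $o(D_k)$ threshold. Divide time, scores and cumulative masses by $D_k$. Then a subsequence converges uniformly to an ideal path. This remains true if the scores carry errors $o(D_k)$.*

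Indeed, the Arzelà–Ascoli theorem gives a limit. A strategy that trails throughout a compact interval in the limit trails there by $\Omega(D_k)$ in the $k$th play, so it receives mass $o(D_k)$ there.

### 2.3 The game

The game depends on integers $\ell,d$, a rational $0<\gamma\le1/100$, and some vectors in $\mathbb Q^d$, all fixed in Section 3. Put $m=\ell+60$. Each player has the *core* strategies $0,1,\dots,m,\star$. The core matrix $A$ has the following entries, and zeros elsewhere:
$$\begin{aligned}
&A_{00}=8-\gamma,\quad A_{01}=-8,\quad A_{0m}=5,\quad A_{0\star}=-9,\quad A_{10}=8,\quad A_{11}=-6,\\
&A_{i,i-1}=10\ \ (2\le i\le m),\qquad A_{ii}=-10\ \ (2\le i<m),\qquad A_{mm}=-15,\\
&A_{\star m}=4,\qquad A_{\star j}=\gamma\ \ (0\le j<m),\qquad A_{i\star}=-\gamma\ \ (1\le i\le m).
\end{aligned}$$

For each $k=1,\dots,\ell$, one of the two players has an additional strategy, *midpoint* $k$, whose *parents* are that player's core strategies $k+1$ and $k+2$. The row player also has a strategy $0'$ with the single parent $0$. A core strategy is its own parent.

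Let $\pi(r)$ be the uniform distribution on the parents of $r$. Every strategy has a *label* $w(r)\in\mathbb Q^d$, which is zero for core strategies. The payoffs are
$$R_{rc}=\pi(r)^TA\,\pi(c)+5\,w(r)\cdot w(c),\qquad C_{rc}=-R_{rc}+30\cdot\mathbf 1[r=c=0].$$
We call the exceptional 30 the *bonus*. It is not paid against row $0'$.

**Proposition 1.** *The only Nash equilibrium of this game is $(\star,\star)$, and any pure deviation from it loses at least $\gamma$.*

*Proof.* The second claim is clear from $A$. Let $(x,y)$ be an equilibrium with payoffs $u,v$, so that $u+v=30x_0y_0$. The deviations to $\star$ give
$$u\ge\gamma(1-y_\star),\qquad v\ge\gamma(1-x_\star),\qquad v\ge9x_0 .$$
If $x_0y_0=0$, then $x_\star=y_\star=1$. Otherwise $v>0$ and $y_0\ge0.3$, and we derive a contradiction.

Let $\hat y=\sum_cy_c\pi(c)$. Rows 1 and 2 give $8y_0-6\hat y_1\le u+\gamma$ and $10\hat y_1-10\hat y_2\le u+\gamma$. Hence
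$$1\ge y_0+\hat y_1+\hat y_2\ge1.1-\tfrac{13}{30}(u+\gamma),$$
so $u\ge1/5$.

Row 1 is strictly better than row 0 against column 0, and is worse only against column $m$. Since $x_0>0$, we get $y_m>0$. Now suppose $y_j>0$ with $\ell+4\le j\le m$. Column $j$ has a positive payoff only against row $j$, so $x_j>0$. Row $j$ has a positive payoff only against column $j-1$, so $y_{j-1}\ge u/10\ge1/50$. Descending from $j=m$ produces 57 columns of probability at least $1/50$, which is impossible. □

## 3 Distribution Payoff Setting

In this section we prove a deterministic theorem about all greedy plays, and apply it to the distribution payoff setting. The proof has three parts. First, the core game is a clock, which completes another cycle if the bonus is paid and falls into $(\star,\star)$ if it is withheld. Next, a small family of piecewise linear maps can simulate a counter machine. Finally, the midpoints apply these maps once per cycle, and row $0'$ displaces row $0$ exactly when the machine halts.

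We begin by noting that the one exceptional entry is necessary. The argument is the standard one for continuous-time fictitious play (see [8]).

**Proposition 2.** *In every greedy play of a zero-sum game, $(\bar x_t,\bar y_t)$ approaches the set of Nash equilibria.*

*Proof.* On an ideal path, at almost every time, $X'$ and $Y'$ are supported on leaders, and each leader's score has the same derivative as the maximum. So $\max U+\max V$ has derivative $X'^T(R+C)Y'=0$. Take any sequence $t_k\to\infty$ and apply Observation 2 to the first $t_k$ rounds, with $D_k=t_k$. The limit starts from zero scores. Hence the duality gap $\max R\bar y_t+\max C^T\bar x_t$ tends to 0 along a subsequence of every such sequence, and so tends to 0. □

A *counter machine* has finitely many states and nonnegative counters. Each non-halting state either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the test. We may assume that no state jumps to itself and that the initial state is not the halting state. There is a fixed counter machine whose halting problem, with the initial counters as input, is undecidable [12].

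**Theorem 1.** *Fix a counter machine $\mathcal M$ and a rational $\theta\in(0,1)$. There is a rational game $(R,C)$ such that $R+C$ has exactly one nonzero entry, the only Nash equilibrium is a strict pure one $(\star,\star)$, and the following holds. Given an input for $\mathcal M$ and an integer $K\ge1$, one can compute rational initial scores from which every $(K,\theta)$-greedy play satisfies:*

*(a) if $\mathcal M$ halts on the input, then $\bar x_t(\star)\to1$ and $\bar y_t(\star)\to1$;*

*(b) $\bar x_t(\star),\bar y_t(\star)\le Kt^{\theta-1}$ for all $t\le T$, where $T\le\infty$ is the running time of $\mathcal M$ on the input.*

**The clock.** Put $H=2m+3$. We consider the core game in two modes. In mode *on*, the bonus is always paid. In mode *off*, it is paid only until time $\tau=4$.

Each mode has a *reference path* on $[0,H]$, defined with $\gamma=0$ and zero initial scores. It plays $(j,j)$ during $[2j,2j+1]$ for $0\le j\le m$, and $(j+1,j)$ during $[2j+1,2j+2]$ for $0\le j<m$. After $\tau^*=2m+1$ it continues as in the table below. For $2\le i<m$ the scores are the tents
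$$U_i(\tau)=10\,(2-|\tau-2i|)_+,\qquad V_i(\tau)=10\,(2-|\tau-2i-1|)_+ ,$$
where $a_+=\max(a,0)$. The remaining scores are linear between the tabulated times. Decimals are rounded, and the ties at switching times are exact.

| $\tau$ | pair just played | $U_0$ | $U_1$ | $U_m$ | $U_\star$ | $V_0$ | $V_1$ | $V_m$ | $V_\star$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | $(0,0)$ | 8 | 8 | 0 | 0 | 22 | 8 | −5 | 9 |
| 2 | $(1,0)$ | 16 | 16 | 0 | 0 | 14 | 14 | −5 | 9 |
| 3 | $(1,1)$ | 8 | 10 | 0 | 0 | 6 | 20 | −5 | 9 |
| 4 | $(2,1)$ | 0 | 4 | 0 | 0 | 6 | 10 | −5 | 9 |
| 5 to $2m-2$ | | 0 | 4 | 0 | 0 | 6 | 0 | −5 | 9 |
| $2m-1$ | $(m-1,m-1)$ | 0 | 4 | 10 | 0 | 6 | 0 | −5 | 9 |
| $2m$ | $(m,m-1)$ | 0 | 4 | 20 | 0 | 6 | 0 | 10 | 9 |
| $\tau^*$ | $(m,m)$ | 5 | 4 | 5 | 4 | 6 | 0 | 25 | 9 |
| on: $\tau^*+\frac{19}{27}$ | $(0,m)$ | 8.52 | 4 | −5.56 | 6.81 | 21.48 | 5.63 | 21.48 | 15.33 |
| on: $H$ | $(0,0)$ | 18.89 | 14.37 | −5.56 | 6.81 | 50 | 16 | 15 | 27 |
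| off: $\tau^*+\frac87$ | $(0,m)$ | 10.71 | 4 | −12.14 | 8.57 | −3.14 | 9.14 | 19.29 | 19.29 |
| off: $\tau^*+\frac{29}{21}$ | $(0,\star)$ | 8.57 | 4 | −12.14 | 8.57 | −5.05 | 11.05 | 18.10 | 21.43 |
| off: $H$ | $(\star,\star)$ | 3 | 4 | −12.14 | 8.57 | −5.05 | 11.05 | 15.62 | 21.43 |

On $[1,H]$ the strategies played are leaders. The only ties for the lead are between the outgoing and incoming strategies at a switch, and between rows 0 and 1 on $[1,2]$. No two switches coincide. At each switch after time 1, the incoming score has strictly greater slope than the outgoing one.

Call the core scores *ready at scale $D$* if:

- $U_0-U_1=\gamma D$;
- all core scores have absolute value at most $20\gamma D$;
- for each player, strategy 0 is ahead of every other core strategy by at least $\gamma D/2$.

An *$\eta$-run at scale $D\ge1/\eta$* is a play of the core game that lasts at most $HD$ rounds and starts ready at scale $D$. Its scores may carry additive errors up to $\eta D$, and each player puts mass at most $\eta D$ on strategies that trail by more than $\eta D$. In mode off, the bonus is paid only in the first $4D$ rounds.

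**Lemma 1.** *Fix $m$. For every sufficiently small $\gamma>0$ there is $\eta>0$ such that, at every time $s$ of an $\eta$-run at scale $D$:*

*(a) the scores divided by $D$ are within $1/10$ of the reference scores of the same mode at time $s/D$;*

*(b) if $s\le D$, each of the strategies $2,\dots,m,\star$ of either player trails by at least $\gamma D/4$.*

*Proof.* First consider an ideal path that starts ready at scale 1. It begins with $(0,0)$. During this phase every other strategy loses ground, except row 1, which closes its gap of $\gamma$ at rate $\gamma$. The phase therefore lasts exactly until time 1. Throughout it, the strategies in (b) trail by at least $\gamma/2$, and the scores are within $O(\gamma)$ of the reference.

Row 1 then takes over. Row 0 falls strictly behind it while column 0 or 1 is played, which breaks the exceptional tie.

Now proceed through the remaining switches. At each one the opponent has a unique leader, so the switching time solves a linear equation. Its coefficients are within $O(\gamma)$ of those for the reference path, where the slope is nonzero. After the switch, the outgoing strategy falls behind at a positive rate. All other comparisons with the leader are strict on the reference path, and so persist for small $\gamma$. By induction the ideal path plays the same sequence of pairs, and its scores stay within $O(\gamma)$ of the reference. The constants depend only on $m$. Take $\gamma$ small enough that this distance is at most $1/20$.

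If no $\eta$ worked for this $\gamma$, there would be runs of one mode, with $\eta\to0$, each ending in a violation of (a) or (b). Readiness at scale 1 is a closed condition, and the argument for Observation 2 applies in either mode. The limit would be an ideal path contradicting the bounds just proved. □

**The registers.** Let $z=(q,p)\in\mathbb R^d\times\mathbb R^d$, with the maximum norm. For $w\in\mathbb Q^d$ define the *kicks*
$$P_w(q,p)=\big(q,\ p+(w\cdot q)_+w\big),\qquad Q_w(q,p)=\big(q+(-w\cdot p)_+w,\ p\big).$$
A *word* is a finite composition of kicks. Every word is Lipschitz. For an invertible rational matrix $M$, put $L_M(q,p)=(Mq,M^{-T}p)$.

**Lemma 2.** *(a) Every $L_M$ is a word. For $M=\lambda I$, its length can be bounded in terms of $d$ alone.*

*(b) Suppose row $a$ and column $a$ of $M$ are those of the identity, and let $\kappa>0$. There is a word that equals $L_M$ wherever $q_a\ge\kappa\|z\|$, and equals the identity wherever $q_a\le-\kappa\|z\|$.*

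*Proof.* (a) For symmetric rational $S$, let $F_S(q,p)=(q,p+Sq)$ and $G_S(q,p)=(q-Sp,p)$. Then
$$F_{ww^T}=P_wP_{-w},\qquad G_{ww^T}=Q_wQ_{-w}.$$
A positive definite rational $S$ is a sum of $4d$ rational matrices $ww^T$, by the $LDL^T$ factorization and Lagrange's four-square theorem. So $F_S$ and $G_S$ are words of length $8d$.

In the coordinates $(q,S^{-1}p)$, the map $G_{S^{-1}}F_S$ acts as $\left(\begin{smallmatrix}0&-1\\1&1\end{smallmatrix}\right)$, which has order 6. Hence $F_{-S}$ and $G_{-S^{-1}}$ are words too. Every symmetric rational matrix is a difference of positive definite ones, so all $F_S$ and $G_S$ are words of length $O(d)$.

For symmetric invertible $S$, the word $J_S=G_{-S}F_{-S^{-1}}G_{-S}$ sends $(q,p)$ to $(Sp,-S^{-1}q)$. Thus $L_S=J_SJ_{-I}$ is a word of length $O(d)$. Finally, $L_{MM'}=L_ML_{M'}$, and each elementary matrix is either symmetric or a symmetric matrix times a transposition.

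(b) Apply part (a) to the coordinates other than $a$. Its proof writes $L_M$ as a product of maps $F_{ww^T}$ and $G_{ww^T}$ with $w_a=0$. Moreover $G_{ww^T}=J^{-1}F_{ww^T}J$, where $J$ is the word $J_I$ on those coordinates and $J^{-1}=J^3$. It therefore suffices to make each $F_{ww^T}$ conditional.

Let $u=\Lambda e_a$ for a large integer $\Lambda$. The map $P_u^{-1}=F_{-uu^T}P_{-u}$ is a word. The word
$$\big(P_u^{-2}\,P_{u+w/2}\,P_{u-w/2}\big)^2$$
equals $F_{ww^T}$ when $u\cdot q\ge|w\cdot q|$, and equals the identity when $u\cdot q\le-|w\cdot q|$. Substitute it for each $F_{ww^T}$. No factor changes $q_a$. In either intended branch, the states between factors have norm $O(\|z\|)$, with a constant independent of $\Lambda$. So for large $\Lambda$ every factor takes the intended branch. □

To simulate $\mathcal M$, we rewrite it as a fixed list of instructions "if $n_a=0$, add $v$ to $n$", acting on an integer vector $n$ that we call the *configuration*. Besides the counters of $\mathcal M$, it has a scratch counter $e$, initially 2. It also has a counter $s_i$ for each state $i$, equal to 0 for the current state and to 1 otherwise.

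An increment state $i$ is a single instruction conditioned on $s_i=0$. A state $i$ that tests $c$, and jumps to $j$ if $c=0$ and to $k$ otherwise, becomes:

1. If $s_i=0$, decrement $e$.
2. If $c=0$, decrement $e$.
3. If $e=0$, increment $s_i$ and $e$, and decrement $s_j$.
4. If $c=0$, increment $e$.
5. If $s_i=0$, increment $s_i$ and $e$, and decrement $s_k$ and $c$.

This block performs the step if the state is $i$, and has no net effect otherwise. A pass through the whole list, from a non-halted configuration, performs between 1 and $|\mathcal M|$ steps, where $|\mathcal M|$ is the number of states. It keeps all entries nonnegative and increases each by at most a constant $g$. Write $n^+$ for the result of a pass. Let $h$ index the counter of the halting state, so that $n$ is *halted* when $n_h=0$.

Give $q$ one coordinate for each entry of $n$, a reference coordinate $0$, and a flag coordinate $f$. This fixes $d$. Set $n_0=0$. We say that $z$ *encodes $n$ at size $\rho$ with error $\sigma$* if
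$$\|z\|\le2\rho\qquad\text{and}\qquad \exp(-\sigma)\le \frac{q_a}{\rho\,4^{-n_a}}\le \exp(\sigma)\quad\text{for all }a\ne f .$$
For $\sigma\le1/10$ this gives a zero test:
$$q_a-q_0/2\ge\rho/6\ \text{ if }n_a=0,\qquad q_a-q_0/2\le-\rho/6\ \text{ if }n_a\ge1. \tag{1}$$

**Lemma 3.** *There are constants $\ell$ and $c_0$, depending only on $\mathcal M$, such that for every rational $\lambda\ge c_0$ there is a word $W$ of length $\ell$ with the following property. If $z$ encodes a configuration $n$ at size $\rho$ with error $\sigma\le1/10$, then $Wz$ encodes $n^+$ at size $\lambda\rho$ with error $\sigma$, and $\|Wz\|\le1.5\lambda\rho$.*

*Proof.* Implement "if $n_a=0$, add $v$" by the following invertible linear operations on $q$, each extended to $z$ as the corresponding $L_M$:

1. $q_f\leftarrow q_f/8-q_0$.
2. $q_a\leftarrow q_a-q_0/2$.
3. If $q_a>0$, then $q_f\leftarrow q_f+2q_0$.
4. $q_a\leftarrow q_a+q_0/2$.
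5. If $q_f>0$, then $q_b\leftarrow4^{-v_b}q_b$ for every counter $b$.

Suppose $|q_f|\le2\rho$ beforehand. By (1), after step 3 the flag is within $\rho/4$ of $q_0$ if $n_a=0$, and within $\rho/4$ of $-q_0$ otherwise. So it has the right sign, and $0.6\rho\le|q_f|\le1.4\rho$. The instruction is thus carried out without changing any relative error.

A pass involves finitely many linear maps. Hence all the states between these steps have norm at most $c_0\rho$, for some constant $c_0\ge1$. Every tested coordinate has absolute value at least $\rho/6$. Lemma 2 with $\kappa=1/(6c_0)$ therefore realizes the pass by a word that does not depend on $\lambda$.

Follow this word by $L_{\lambda I}$. The result has $\|q\|\le1.4\lambda\rho$ and $\|p\|\le c_0\rho/\lambda\le\rho$. The total length is bounded independently of $\lambda$, and we pad it to a fixed $\ell$ with the identity $P_0$. □

We can now fix the game. Lemma 3 determines $\ell$, and hence $m$ and $H$, *before* $\lambda$ is chosen. Choose a rational $\gamma\le1/100$ small enough for Lemma 1, and such that $\lambda=4/\gamma$ satisfies
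$$\lambda\ge c_0,\qquad 4^g(5/\gamma)^\theta\le\lambda/2. \tag{2}$$
This is possible because $\theta<1$. Take $\eta\le\gamma/10$ from Lemma 1 and $W$ from Lemma 3.

If the $k$th kick applied in $W$ is $P_w$, let midpoint $k$ be a row with label $w$. If it is $Q_w$, let midpoint $k$ be a column with label $w$. Give row $0'$ the label $w_0=\beta(e_h-e_0/2)$, where $\beta>0$ is rational and so small that
$$5H\,|w_0\cdot w(c)|\le\eta/8\quad\text{for every column }c. \tag{3}$$

During a play, the registers accumulate the labels played:
$$q(t)=q(0)+\sum_{s\le t}\sum_cy_s(c)\,w(c),\qquad p(t)=p(0)+\sum_{s\le t}\sum_rx_s(r)\,w(r).$$
We will choose $z(0)$ and the initial core scores, and define the other initial scores by
$$U_r=\pi(r)\cdot U^{\rm core}+5\,w(r)\cdot q,\qquad V_c=\pi(c)\cdot V^{\rm core}-5\,w(c)\cdot p. \tag{4}$$
By the definition of the payoffs, (4) then holds at all times. We call its second summands the *label terms*.

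**One cycle.** The last lemma joins the clock to the registers.

**Lemma 4.** *There is an integer $c_1$, depending only on the game, with the following property. Suppose that at time 0 the scores satisfy (4), the core scores are ready at scale $D$, and $z(0)$ encodes a non-halted configuration $n$ at size $\rho$ with error at most $1/10$. Suppose that in the next $\lfloor HD\rfloor$ rounds each player puts mass at most $E$ on strategies trailing by more than $E$, where*
$$E\ge1,\qquad c_1E\le\rho,\qquad c_1\rho\le D .$$
*Then, for both players, $\star$ trails by more than $E$ up to time $D$, and:*

*(a) If $n^+$ is not halted, $\star$ trails by more than $E$ throughout. At the end, the core scores are ready at some scale in $[4D/\gamma,5D/\gamma]$, and $\|z-Wz(0)\|\le c_1E$.*

*(b) If $n^+$ is halted, then at the end $\star$ is ahead of every other strategy by at least $3D$.*

*Proof.* Constants in $O(\cdot)$ depend on the game but not on $c_1$, which we take large. Call a strategy *active* if it trails by at most $E$. Use mode on in case (a) and mode off in case (b). We prove the following by induction on $t$.

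$(I_t)$ *Up to time $t$, all label terms have absolute value at most $\eta D/4$. Moreover the play projected by $\pi$, with the actual core scores, is an $\eta$-run at scale $D$.*

For $t=0$ this holds because the label terms are $O(\rho)$. Assume $(I_t)$. We determine which strategies can be active at times $s\le t$, and this controls the play through round $t+1$. Everything below refers to that range of times.

By (4), each parent of an active strategy trails the core leader by at most $2(E+\eta D/4)\le\eta D$. This already gives the mass condition of an $\eta$-run through round $t+1$.

Let $\tau_k$ be the reference time of the switch between the parents of midpoint $k$. It is $2k+3$ for a row and $2k+4$ for a column. The *window* of midpoint $k$ is the set of times $s$ with $|s/D-\tau_k|\le1/4$. The windows are disjoint, occur in order, and lie between $4D$ and $2mD$. Lemma 1 and the reference scores give three facts.

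- A midpoint is active only in its window. For $s\le D$ this follows from Lemma 1(b). At later times outside the window, one of its parents trails by at least 5 on the reference path.
- In a window, only the midpoint, its parents, and the opponent's reference strategy can be active. All other core strategies trail there by at least 1 on the reference path.
- Rows $0$ and $0'$ are inactive between times $4D$ and $2mD$.

Before the first window no labelled column is active, so $q=q(0)+O(E)$. By (1),
$$U_{0'}-U_0=5\,w_0\cdot q\le-5\beta\rho/6+O(E)<-E .$$
Thus $0'$ is inactive there, and $z=z(0)+O(E)$. Between windows, $z$ likewise changes by $O(E)$.

Consider the window of a row with parents $i,i+1$ and label $w$. The column player plays $i$, apart from mass at most $E$. So $q$ stays within $O(E)$ of its value at the start of the window. Since $A_{i+1,i}-A_{ii}=20$, we have
$$U_{i+1}(s)-U_i(s)=20(s-s^*)+O(E)$$
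throughout the window, where $|s^*-\tau_kD|\le D/100$ by Lemma 1(a). By (4), the midpoint's score exceeds that of its better parent by
$$5\,w\cdot q-10|s-s^*|+O(E).$$
When this quantity is above $E$, the midpoint is the only active row. When it is below $-E$, the midpoint is inactive. Inductively over the windows $q=O(\rho)$, so the range $|s-s^*|\le w\cdot q/2+O(E)$ lies inside the window. The midpoint therefore receives mass $(w\cdot q)_++O(E)$ over the whole window, and at most that over an initial part of it. In other words, the window applies $P_w$ to $z$, with error $O(E)$.

For a column with parents $j,j+1$, the opposing row is $j+1$. The slope is again 20 and the label term is $-5\,w\cdot p$. The same computation shows that the window applies $Q_w$ with error $O(E)$.

Kicks are Lipschitz, so $z=O(\rho)$ during the windows, and $z=Wz(0)+O(E)$ after the last one. From then on $q$ changes by $O(E)$. By Lemma 3 and (1), $U_{0'}-U_0$ then stays below $-E$ in case (a) and above $E$ in case (b). So in case (a) row $0'$ is never active. In case (b) it is inactive before time $4D$, and row $0$ is inactive afterwards. In both cases the total bonus differs from that of the chosen mode by $O(E)\le\eta D$. The projection causes no other error in the core scores.

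Finally, $z$ remains $O(\rho)$, except for the contribution of row $0'$ to $p$ in case (b). By (3), this contribution changes each label term by at most $\eta D/8$. This proves $(I_{t+1})$.

Lemma 1 now applies to the whole cycle. Strategy $\star$ trails by at least $\gamma D/4>E$ up to time $D$. In mode on, it trails by at least 1 on the reference path during $[1,H]$, and hence by at least $0.8D$ in the play.

The final core scores, divided by $D$, are within $1/9$ of the reference scores at $H$. In mode on, the reference has $U_0-U_1=122/27$. So the actual difference lies in $[4D,5D]$, and the table gives the other conditions for readiness at scale $(U_0-U_1)/\gamma$. In mode off, $\star$ leads the reference by more than $4.5$ for both players, and (4) gives (b). □

*Proof of Theorem 1.* Proposition 1 gives the claim about equilibria. Let $n^{(k)}$ be the configuration after $k$ passes, and let $\nu$ be the largest entry of $n^{(0)}$. For an integer $D_0\ge|\mathcal M|$, put $\rho_k=\lambda^kD_0/c_1$. Start with $U_0=V_0=\gamma D_0$ and all other core scores zero. Let $z(0)$ encode $n^{(0)}$ at size $\rho_0$ with error 0, with $q_f=0$ and $p=0$.

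We apply Lemma 4 repeatedly. Cycle $k$ has scale $D_k$ and size $\rho_k$, and inductively
$$\lambda D_{k-1}\le D_k\le(5/\gamma)D_{k-1}.$$
In particular $c_1\rho_k\le D_k$. Cycle $k$ ends by time $2HD_k$, so greediness lets us take $E=E_k=K(2HD_k)^\theta$. Define
$$\delta_k=c_1E_k\,4^{\nu+g(k+1)}/\rho_k .$$
Since $\theta<1$, we can compute a $D_0$ with $\delta_0\le1/100$, and any larger value also works. By (2), $\delta_k\le2^{-k}/100$. In particular $c_1E_k\le\rho_k$.

Suppose $n^{(k+1)}$ is not halted, and let $z$ be the register vector at the start of cycle $k$. The reference and counter coordinates of $Wz$ are at least $0.9\,\rho_{k+1}4^{-\nu-g(k+1)}$. A perturbation of size $c_1E_k$ changes their logarithms by at most $2\delta_k$, and keeps the norm below $2\rho_{k+1}$. Since $\sum_k2\delta_k<1/10$, the hypotheses of Lemma 4 hold for cycle $k+1$.

If the machine never halts, $\star$ is stray in every round, which gives (b). If it halts in cycle $k$, then $\star$ is stray in at least the first $(k+1)D_0\ge T$ rounds, which again gives (b).

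It remains to prove (a). At the end $t'$ of the halting cycle, $\star$ leads by at least $3D_k\ge t'/H$. Suppose that $\star$ is each player's only non-stray strategy in rounds $t'+1,\dots,t$. By Proposition 1 and greediness, its lead at time $t$ is at least
$$\min(\gamma,1/H)\,t-O(Kt^\theta).$$
As $t\ge D_0$, this exceeds $K(t+1)^\theta$ once $D_0$ is above a threshold computable from $K$. By induction all other strategies are stray forever after $t'$, and (a) follows. ■

From now on, $\mathcal M$ is a machine with undecidable halting problem and $\theta=4/5$. Let $\mathcal G$ be the resulting game, and let $N$ bound the number of strategies of each player.

**Corollary 1.** *Fix rational $\epsilon_R,\epsilon_C>0$. In the distribution payoff setting, it is undecidable whether the cumulative distributions of multiplicative weights converge to the Nash equilibrium, in each of these cases:*

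*(i) the game is $\mathcal G$, and the instance is a pair of positive rational initial weight vectors;*

*(ii) the initial weights are uniform, and the instance is a rational game of a certain fixed size, with a unique equilibrium and one nonzero entry in $R+C$.*

*In both cases, no computable function of the instance bounds, on the convergent instances, the last time at which $\bar x_t(\star)\le1/2$.*

*Proof.* Let $\epsilon=\min(\epsilon_R,\epsilon_C)$. A player's total mass on stray strategies is at most
$$\Sigma(K)=\sum_{t\ge1}N(1+\epsilon)^{-Kt^\theta}, \tag{5}$$
which tends to 0 as $K\to\infty$. So the play is greedy, with a constant that does not depend on the initial scores. By Observation 1, after enlarging this constant we may round the scores of Theorem 1 to integers. This proves (i).

For (ii) we load the initial scores through an extra strategy, a device also used in [17]. Let $\mathcal G$ have $N_R$ rows and $N_C$ columns. Add a row and a column, both called $\dagger$, with zero-sum payoffs determined by
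$$R_{r\dagger}=(N_C+1)\big(Z+U_r(0)\big),\qquad C_{\dagger c}=(N_R+1)\big(Z+V_c(0)\big),\qquad R_{\dagger\dagger}=0 .$$
For large $Z$, every old strategy dominates $\dagger$ by at least $Z/2$, so the equilibrium remains unique. After one uniform round, each old row has score $Z+U_r(0)+O(1)$, and each old column has score $Z+V_c(0)+O(1)$.

In round $t+1$, strategy $\dagger$ has probability at most $(1+\epsilon)^{-tZ/2}$. We can therefore compute a $Z$ so large that its total effect on the old strategies' scores after round 1 is at most 1. From round 2 on, condition the private distributions on the old strategies. By Observation 1, the result is a greedy play of $\mathcal G$ from $U(0),V(0)$. Its constant depends only on $\mathcal G$ and $\epsilon$, so Theorem 1 applies.

Finally, by Theorem 1(b), a computable bound on the stated time would give a computable bound on the running time of $\mathcal M$ on halting inputs. That would decide halting. □

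## 4 Stochastic Setting

Theorem 1 holds for every greedy play, so sampling requires no new analysis of the game. We only have to check that the draws form a greedy play with high probability.

**Theorem 2.** *Fix rational $\epsilon_R,\epsilon_C,\delta>0$, and let both players use multiplicative weights in the stochastic setting. From an input for $\mathcal M$, one can compute initial weights for $\mathcal G$ such that the following holds with probability at least $1-\delta$: the mass on $\star$ in both cumulative distributions tends to 1 if $\mathcal M$ halts, and to 0 otherwise.*

*The same holds from uniform weights in a game computed from the input. This game has a unique equilibrium, one nonzero entry in $R+C$, and a size that depends only on $\delta$.*

*Proof.* By a union bound, the probability that either player ever draws a stray strategy is at most $2\Sigma(K)$. Choose $K$ to make this at most $\delta/3$. Apply Theorem 1, rounding the scores as in Corollary 1. Its conclusions pass from $\bar x_t,\bar y_t$ to the cumulative distributions by the remark in Section 2.1.

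For the uniform start, give each player $\lceil6N/\delta\rceil$ copies of $\dagger$, now with $R_{r\dagger}=Z+U_r(0)$ and $C_{\dagger c}=Z+V_c(0)$. With probability at least $1-\delta/3$, both players draw a copy in round 1. This loads the required scores, up to the common shift $Z$. For large $Z$ the copies are strictly dominated, and the probability that any is drawn again is at most $\delta/3$. Outside the three bad events, the draws from round 2 on form a greedy play of $\mathcal G$. ■

## 5 Multi-armed Setting

Here we use the importance-weighted update of Auer, Cesa-Bianchi, Freund and Schapire [4], with a decreasing exploration rate. In round $t$, a player draws uniformly with probability $t^{-1/4}$, and otherwise draws in proportion to its weights. If the drawn strategy had overall probability $a$ and earned $P$, its weight is multiplied by $(1+\epsilon)^{P/a}$, where $\epsilon$ is that player's parameter.

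**Theorem 3.** *The first statement of Theorem 2 holds for this algorithm in the multi-armed setting.*

*Proof.* Write the row weights as $(1+\epsilon_R)^{\tilde U_i(t)}$, with $\tilde U(0)=U(0)$. The two draws in a round are conditionally independent, so $\tilde U_i(t)-U_i(t)$ is a martingale. Its increment in round $t$ is $O(t^{1/4})$. Azuma's inequality gives
$$\Pr\big[\,|\tilde U_i(t)-U_i(t)|>bt^{4/5}\,\big]\le2\exp\big(-\Omega(b^2t^{1/10})\big).$$

The number of exploration rounds up to time $t$ has mean at most $2t^{3/4}$. By Hoeffding's inequality it exceeds $(b+2)t^{4/5}$ with probability at most $\exp(-2b^2t^{3/5})$.

In the other rounds, the probability of ever drawing a strategy that trails in $\tilde U$ by more than $bt^{4/5}$ is at most $\Sigma(b)$.

The same three bounds hold for the column player. Their sum over all times and strategies is at most $\delta$ for a large integer $b$, independently of the initial scores. Outside these events, Observation 1 shows that the play is $(3b+2,4/5)$-greedy. Theorem 1 applies as before. ■

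## 6 Conclusions and Open Problems

The failure of learning found in [6] begins one entry away from zero-sum games, and already at that distance no algorithm can predict it. Proposition 2 shows that the distance cannot be reduced.

Our game is large, and we have not tried to estimate its size. It would be interesting to know whether convergence is decidable for $3\times3$ games with one exceptional entry. The multi-armed algorithm without exploration, which is the variant studied in [6], is not covered by Theorem 3. Its payoff estimates have no useful bound on their increments, so it would need a different argument. Finally, our registers rely on scores that never forget. We do not know whether one entry causes similar difficulty for algorithms such as projected gradient ascent, which discard information at the boundary of the simplex.
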